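# Bounded Information Matches Bounded Gain in Large Stochastic Differential Teams with Independent Additive Noises

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large stochastic systems are often controlled by decision makers who each observe a small part of the state. The resulting loss relative to centralized control has been estimated under linearity, convexity, weak coupling, or special network geometry.

This paper characterizes the loss without those hypotheses. We consider $N$ coupled diffusions on a finite horizon, with bounded Lipschitz drifts, Lipschitz costs, compact convex action sets, independent initial states of bounded variance, and independent additive Brownian noises. Each interaction involves boundedly many subsystems, and each subsystem carries bounded total interaction weight. We prove that three classes of strategies achieve the same cost per subsystem, up to any prescribed error and uniformly in $N$: measurable feedback from boundedly many states per decision maker, functionals of boundedly many noises per decision maker, and centralized feedback of bounded Lipschitz gain. The bound changes in passing from one class to another. In the large system limit, the price of decentralization therefore equals the price of bounded gain. This price is zero for convex teams, and it is positive for some teams on every family of bounded-degree expanders.

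**Index Terms.** Team optimality, stochastic differential systems, noiseless information structures, signaling, large networks.

## I. Introduction

Classical stochastic control assumes that one controller has access to all measurements. Team theory [2] removes this assumption, and two comparisons have been central to it.

The first is between observing states and observing the noises that drive them. For partially nested information the two are equivalent [3]. Otherwise an action may also serve as a message to another decision maker (DM), as in Witsenhausen's example [4]. Charalambous and Ahmed [1] derive a minimum principle for teams whose members observe subsets of the subsystem Brownian motions. They transfer it to state feedback by comparing optimal pay-offs [1, Theorems 3–5]. That comparison uses either a density hypothesis or Bensoussan's reconstruction of the noise from the whole state [5], which a decentralized DM does not see. Girsanov's transformation makes the feedback problem static [6], but it puts a likelihood ratio of the entire network into the pay-off.

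The second comparison is between centralized and decentralized control. Locality of optimal or equilibrium strategies, and near optimality of local ones, are known for linear-quadratic networks [7], [8], under correlation decay [9], for weakly interacting convex problems [10], and for classes of sparse network games [11]. Network geometry is studied for static teams on chains in [12] and for pure coordination in [13]. Limits of decentralized values with uncoupled dynamics are obtained in [14]. To our knowledge, no earlier result identifies what decentralized control can achieve in a given nonlinear, nonconvex and strongly coupled system.

**Information Structures and Gain**

We study the system
$$dx^i_t=f^i(t,x_t,u_t)\,dt+dW^i_t,\qquad i=1,\dots,N,\quad t\in[0,T].\tag{1}$$
A decentralized feedback strategy has *size* $K$ if each DM applies a measurable causal law to the states of at most $K$ subsystems. A centralized feedback law $\gamma$ has *gain* $\Lambda$ if
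$$|\gamma(t,x)-\gamma(t,x')|\le\Lambda\sup_{s\le t}|x_s-x'_s|,\tag{2}$$
where the norms are the Euclidean norms of the full action and state vectors.

**Team Pay-off Functional**

The DMs minimize the cost per subsystem,
$$J=\frac1N\sum_{i=1}^N\mathbb E\Big\{\int_0^T\ell^i(t,x_t,u_t)\,dt+\varphi^i(x_T)\Big\}.\tag{3}$$

**The Equivalence**

Assumptions 1 below require bounded drifts, Lipschitz data, compact convex action sets, independent initial states of bounded variance, and interactions of bounded order and total weight. Under them, Theorem 3 gives the following for every $\varepsilon>0$.

**(1) From centralized to decentralized.** Every centralized law of gain $\Lambda$ is matched within $\varepsilon$ by a feedback strategy of size $K(\Lambda,\varepsilon)$. Each DM needs only subsystems within bounded network distance.

**(2) From decentralized to centralized.** Every feedback strategy of size $K$ is matched within $\varepsilon$ by a centralized law of gain $\Lambda(K,\varepsilon)$.

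Neither bound depends on $N$ or on the network. Thus a family of teams can be decentralized with vanishing loss exactly when it has nearly optimal centralized laws whose gains do not grow with $N$.

In (1), the given law need not be close to any function of few states. Multiplication by an orthogonal matrix with entries $\pm N^{-1/2}$, followed by saturation, is an example. In (2), the given laws may be discontinuous, and they may relay signals through arbitrarily many DMs in any time interval.

The closest results in spirit come from other fields and concern specific models. Lipschitz algorithms attain exactly the message-passing threshold in mean field spin glasses [15], and low-degree polynomials match message passing in rank-one estimation [16].

Our proofs borrow several ideas. Lemma 2 adapts the entropy hierarchy of Lacker [17] and Lacker, Yeung and Zhou [18]. The mixture in Section III is a continuous-time relative of Kalikow's decomposition [19], analyzed as in information percolation [20]. Theorem 2 retains influential variables, as in Friedgut's theorem [21]. Theorem 4 uses the overlap gap method of Gamarnik and Sudan [23].

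The objectives of the paper, all under Assumptions 1, are these.

**(a)** Show that feedback and noise information simulate each other after a bounded enlargement of the observation sets.

**(b)** Decentralize any centralized strategy, with a loss controlled by its sensitivity to individual noises.

**(c)** Deduce the equivalence of bounded information and bounded gain.

**(d)** Show that their common price vanishes for convex teams, but not in general.

Section II formulates the problem. Section III treats (a), Section IV treats (b) and (c), and Section V treats (d).

## II. Team Problems for Distributed Stochastic Differential Systems

**Basic Notation**

Let $\mathbb Z_N=\{1,\dots,N\}$ and $z^A=(z^j)_{j\in A}$. The symbol $|\cdot|$ denotes a Euclidean or Hilbert norm, or a cardinality. For a random vector with $N$ blocks put
$$\|z\|=\frac1N\sum_i\mathbb E|z^i|.$$
A function of a time $t$ and a continuous path is *causal* if it is jointly Borel and depends on the path only through its restriction to $[0,t]$.

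### A. Distributed Systems

In (1), $x^i_t\in\mathbb R^n$, $u^i_t\in\mathbb A^i$, and $W^i$ is a standard Brownian motion in $\mathbb R^n$.

**Assumptions 1.** There are constants $\Delta,L\ge1$ with the following properties.

**(A1)** For each $i$, $p_i$ is a probability vector on the sets $e\subset\mathbb Z_N$ with $i\in e$ and $|e|\le\Delta$. For each $j$, $\sum_i\sum_{e\ni j}p_i(e)\le\Delta$.

**(A2)** $f^i=\sum_ep_i(e)f^{i,e}(t,x^e,u^e)$, and $\ell^i,\varphi^i$ decompose in the same way. Each $f^{i,e},\ell^{i,e},\varphi^{i,e}$ is jointly $L$-Lipschitz in its arguments, and $|f^{i,e}|\le L$.

**(A3)** Each $\mathbb A^i$ is a nonempty compact convex subset of a Euclidean space, of diameter at most $L$.

**(A4)** $x^1_0,\dots,x^N_0,W^1,\dots,W^N$ are independent, and $\mathbb E|x^i_0-\mathbb Ex^i_0|^2\le L^2$.

Networks of bounded degree are obtained by concentrating $p_i$ on the closed neighborhood of $i$. Pairwise mean field systems are obtained by spreading $p_i$ uniformly over the sets $\{i,j\}$. Weighted networks and mixtures of these cases are included.

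A quantity is *uniform* if it depends only on $\Delta,L,n,T$ and the other parameters named in the statement. The letter $C$ denotes constants depending only on $\Delta,L,n,T$, while $C_K$ may also depend on $K$. We fix default actions $\bar u^i\in\mathbb A^i$.

By Jensen's inequality and (A1), for $z=(x,u)$ and $m\in\{1,2\}$,
$$\sum_i|f^i(t,z)-f^i(t,z')|^m\le L^m\Delta\sum_j|z^j-z'^j|^m.\tag{4}$$
The same holds for $\ell$ and $\varphi$.

Call $i$ and $j$ adjacent if $j\in e$ for some $e$ with $p_i(e)>0$, or conversely. Let $d(i,j)$ be the resulting graph distance.

### B. Information Structures

The *source* of subsystem $j$ is the path $\zeta^j=x^j_0+W^j$. A *pattern* is a family $S=(S_i)$ of subsets of $\mathbb Z_N$. Its *size* is $\max_i|S_i|$ and its *range* is $\max_i\max_{j\in S_i}d(i,j)$.

**(NIS) Noise strategies.** Here $u^i_t=U^i_t(\zeta^{S_i})$ with $U^i$ causal. These correspond to the nonanticipative information structures of [1]. Equation (1) is solved pathwise, and we write $x=X(\zeta)$.

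**(FIS) Feedback strategies.** Here $u^i_t=\gamma^i(t,x^{S_i})$ with $\gamma^i$ causal. Since the drift is bounded, Girsanov's theorem gives a weak solution that is unique in law. This law defines $J(\gamma)$.

Let $V^W(K,r)$ and $V^x(K,r)$ be the infima of $J$ over noise and feedback strategies, respectively, with patterns of size at most $K$ and range at most $r\le\infty$. Let $V^c(\Lambda)$ be the infimum over feedback laws satisfying (2). The unrestricted centralized value is $V^*=V^W(N,\infty)$. By Theorem 1 below, it also equals $V^x(N,\infty)$.

**Remark 1.** Our constructions use auxiliary random variables independent of $\zeta$. By Fubini's theorem, some value of these variables gives a pay-off no larger than the average. We call this step *fixing the randomization*. All final strategies are deterministic functionals of their observations.

### C. A Comparison Estimate

Write $J[y,v]$ for (3) evaluated along processes $(y,v)$.

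**Lemma 1.** Suppose Assumptions 1 hold, and let $(x,u)$ solve (1). Let $v$ be a measurable action process, and let $y$ be a continuous process with $\sup_t\|y_t\|<\infty$. Put $\chi_t=y_t-\int_0^tf(s,y_s,v_s)\,ds$. Then, for $0\le h\le T$,
$$|J[x,u]-J[y,v]|\le C\Big(\sqrt h+\sup_t\|\zeta_t-\chi_t\|+\int_h^T\|u_t-v_{t-h}\|\,dt\Big).$$

*Proof.* Denote the bracket by $\mathcal E$. Since $f$ is bounded, $\|x_{s+h}-x_s\|\le C\sqrt h$. In the integral equations for $x_t$ and $y_t$, match time $s+h$ in the first with time $s$ in the second. Unmatched times contribute at most $2Lh$. By (4),
$$\|x_t-y_t\|\le C\mathcal E+C\int_0^t\|x_s-y_s\|\,ds.$$
Gronwall's inequality gives $\sup_t\|x_t-y_t\|\le C\mathcal E$. This controls the terminal costs and the running costs at matched times.

Match the remaining intervals $[0,h]$ and $[T-h,T]$ with each other. There the running costs differ by at most $C(1+\mathcal E)$ in $\|\cdot\|$, which contributes at most $C\mathcal E$. ∎

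## III. Feedback Versus Noise Information Structures

For the same pattern, the two information structures can have different values. Take $N=2$, $x_0=0$, $f^1=0$, $f^2=\tanh x^1$, $\mathbb A^2=[-1,1]$ and $S_i=\{i\}$, with the single cost $\ell^2=-u^2\tanh x^1$. Every noise strategy has pay-off zero. Feedback achieves a negative pay-off, because $\mathbb E[x^2_t\tanh x^1_t]>0$ for $t>0$.

We therefore enlarge the pattern. Draw an arrow $i\to j$ if $j\in S_i$, or if $j\in e$ for some $e$ with $p_i(e)>0$. Let $S_i^{[R]}$ be the set reached from $i$ by at most $R$ arrows. Taking $R=\infty$ gives a partially nested pattern, which is often fully centralized. The next theorem shows that a bounded depth suffices for any fixed accuracy.

**Theorem 1 (Equivalence of feedback and noise information).** Suppose Assumptions 1 hold. For every $K$ and $\varepsilon>0$ there are uniform $K'$ and $R$ such that the following hold for every pattern $S$ of size at most $K$.

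**(1)** For each feedback strategy $\gamma$ with pattern $S$, there is a noise strategy $U$ with $J(U)\le J(\gamma)+\varepsilon$, whose pattern has size at most $K'$ and is contained in $S^{[R]}$.

**(2)** The same is true with feedback and noise strategies interchanged.

### A. From Feedback to Noise Strategies

Fix $\gamma$ and work on path space. Let $P_0$ be the law of $\zeta$ and $P$ the closed loop law. Let $\mathcal F^A_t$ be generated by $(x^A_s)_{s\le t}$ and the $P_0$-null sets. Put
$$b^{i,e}_t=f^{i,e}(t,x^e_t,\gamma^e(t,x)),\qquad b^i=\sum_ep_i(e)b^{i,e},\qquad D_e=e\cup\bigcup_{j\in e}S_j.$$
Then $b^{i,e}$ is $\mathcal F^{D_e}$-adapted, and $|D_e|\le D:=\Delta(K+1)$.

We first show that a small change of drift has a small effect on local marginals, however irregular $\gamma$ may be.

**Lemma 2.** Let $Q$ be the law of a process with the same initial law as $P$, identity diffusion matrix, and a bounded progressively measurable drift $\beta$. Suppose $\mathbb E_Q|\beta^i_t-b^i_t|^2\le\eta$ for all $i,t$. Then the relative entropy $H_t(A)$ of $Q$ with respect to $P$ on $\mathcal F_t^A$ satisfies
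$$H_T(A)\le|A|\,\eta T e^{2L^2DT}.$$

*Proof.* We use the standard likelihood formula for Itô processes [24, Ch. 7]. On $\mathcal F^A_t$, the density $dP/dP_0$ is the stochastic exponential of $\sum_{i\in A}\int\mathbb E_P[b^i_s|\mathcal F^A_s]\cdot dx^i_s$. The same holds for $Q$ and $\beta$. Thus $H_t(A)$ is absolutely continuous, $H_0(A)=0$, and
$$\dot H_t(A)=\frac12\sum_{i\in A}\mathbb E_Q\Big|\mathbb E_Q[\beta^i_t|\mathcal F_t^A]-\mathbb E_P[b^i_t|\mathcal F_t^A]\Big|^2.$$
Pinsker's inequality for the conditional laws and the entropy chain rule give
$$\mathbb E_Q\Big|\mathbb E_Q[b^{i,e}_t|\mathcal F_t^A]-\mathbb E_P[b^{i,e}_t|\mathcal F_t^A]\Big|^2\le2L^2\big(H_t(A\cup D_e)-H_t(A)\big).$$
By Jensen's inequality,
$$\dot H_t(A)\le\sum_{i\in A}\Big\{\eta+2L^2\sum_ep_i(e)\big(H_t(A\cup D_e)-H_t(A)\big)\Big\}.$$
Let $g(t)=\eta te^{2L^2Dt}$, so that $\dot g\ge\eta+2L^2Dg$. Then $F_t(A)=H_t(A)-|A|g(t)$ vanishes at $t=0$ and satisfies
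$$\dot F_t(A)\le2L^2\sum_{i\in A}\sum_ep_i(e)\big(F_t(A\cup D_e)-F_t(A)\big).$$
Terms with $D_e\subset A$ vanish. If $F\le0$ on all proper supersets of $A$, then $\dot F_t(A)\le-c_AF_t(A)$ for a constant $c_A\ge0$, and so $F_t(A)\le0$. Downward induction on $A$ completes the proof. ∎

*Proof of Theorem 1, part (1).* Choose $\delta\le1/(8D)$ with $1/\delta$ an integer. Put $M=\delta^{-3}$, $h=T/M$ and $t_k=kh$. Call $[t_k,t_{k+1}]$ step $k$.

**Step 1: A modified closed loop.** On step $k$ define
$$Y^{i,e}_k(t)=1+\frac1\delta\int_{t_k}^{t\wedge\tau}b^{i,e}_s\cdot dx^i_s,$$
where $\tau=\tau^{i,e}_k$ is the first time that $|Y^{i,e}_k-1|=1/2$. Put
$$Z^i_k=1-\delta+\delta\sum_ep_i(e)Y^{i,e}_k,\qquad\frac{dQ}{dP_0}=\prod_{i,k}Z^i_k(t_{k+1}).\tag{5}$$
Extend each factor as a constant before and after its step. The factors are bounded positive $P_0$-martingales with zero cross variations, so $Q$ is a probability measure equivalent to $P_0$. By Girsanov's theorem, its drift on step $k$ is
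$$\beta^i_t=\frac1{Z^i_k(t)}\sum_ep_i(e)\,b^{i,e}_t\,\mathbf 1\{t<\tau^{i,e}_k\}.$$
Since $|Z^i_k-1|\le\delta/2$, we have $|\beta^i|\le2L$ and $|1/Z^i_k-1|\le\delta$. Doob's inequality under $Q$ gives $Q(\tau^{i,e}_k\le t_{k+1})\le Ch/\delta^2\le C\delta$. Hence
$$\mathbb E_Q|\beta^i_t-b^i_t|^2\le C\delta.\tag{6}$$

The pay-off term
$$\Phi=\int_0^T\ell^{i,e}(t,x^e_t,\gamma^e(t,x))\,dt+\varphi^{i,e}(x^e_T)$$
is $\mathcal F_T^{D_e}$-measurable. After subtracting a function of $x_0^e$, whose law is the same under $P$ and $Q$, it has second moment at most $C$ under both. The Cauchy–Schwarz inequality and the bound of squared Hellinger distance by relative entropy give
$$|\mathbb E_P\Phi-\mathbb E_Q\Phi|^2\le2(\mathbb E_P\Phi^2+\mathbb E_Q\Phi^2)\,H_T(D_e).$$
By Lemma 2 and (6), any process $y$ with law $Q$ satisfies
$$|J[y,\gamma(\cdot,y)]-J(\gamma)|\le C_K\sqrt\delta.\tag{7}$$

**Step 2: Sampling the modified closed loop.** Give the pairs $(i,k)$ independent marks $a_{ik}$. The mark is $e$ with probability $\delta p_i(e)$, and is empty with probability $1-\delta$. Call $i$ *active* in step $k$ if its mark is nonempty. Expanding (5) shows that $Q$ is the average, over the marks, of the measures
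$$\frac{dQ_a}{dP_0}=\prod_{(i,k)\ \mathrm{active}}Y_k^{i,a_{ik}}(t_{k+1}).$$
As in Step 1, each $Q_a$ is a probability measure. Its drifts are bounded by $2L/\delta$.

Given the marks, we build a process $y$ with law $Q_a$ from $\zeta$ and independent uniform variables. Set $y_0=x_0$. In step $k$, every inactive coordinate $y^i$ copies the increments of $W^i$.

Draw a *link* from each active $i$ to each element of $D_{a_{ik}}$, and split the active indices into strongly connected components. For a component $\Gamma$, take a Borel version of
$$g_\Gamma=\prod_{i\in\Gamma}Y_k^{i,a_{ik}}(t_{k+1}).$$
It depends only on the paths, up to $t_{k+1}$, of $\Gamma$ and of the indices to which $\Gamma$ links.

Under $P_0$, the coordinates in $\Gamma$ remain Brownian when the filtration is enlarged by the entire paths of all other coordinates. The product of the $Y$'s over $\Gamma$ is still a bounded martingale in that filtration. Therefore $g_\Gamma$, as a function of the step-$k$ increments of $x^\Gamma$, is a probability density with respect to Wiener measure for almost every value of its other arguments. On the exceptional set, replace it by $1$.

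Order the components so that links between them point to earlier ones. In this order, sample the increments of $y^\Gamma$ with density $g_\Gamma$, using a fresh uniform variable each time. The joint density of all increments in the step is $\prod_\Gamma g_\Gamma$. Thus $y$ has law $Q_a$ given the marks, and law $Q$ unconditionally.

**Step 3: The sample tracks the true noise.** Let $\mathcal H_k$ be generated by $\zeta_{[0,t_k]}$ and by the marks and uniform variables of the steps before $k$. Given $\mathcal H_k$, the increments of $y$ in step $k$ have density $\prod_iZ^i_k(t_{k+1})$. This is their conditional law under $Q$. Hence
$$\xi_k=y^i_{t_{k+1}}-y^i_{t_k}-\int_{t_k}^{t_{k+1}}\beta^i_s(y)\,ds-(W^i_{t_{k+1}}-W^i_{t_k})$$
is a martingale difference sequence.

The increments of $y^i$ and $W^i$ differ only if $i$ is active, which has probability $\delta$. Given the marks, both have second moment at most $C(h+h^2/\delta^2)\le Ch$. Therefore $\mathbb E|\xi_k|^2\le C\delta h$.

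Sum over $k$ and add an error $C\sqrt h$ between grid times. Together with (6), this shows that $\chi_t=y_t-\int_0^tb_s(y)\,ds$ satisfies
$$\sup_t\|\chi_t-\zeta_t\|\le C\sqrt\delta.\tag{8}$$

**Step 4: Each coordinate uses few sources.** A *chain* of length $m$ from $j$ consists of distinct indices $j=j_0,\dots,j_m$ and steps $k_0\ge\dots\ge k_{m-1}$, such that $j_l$ links to $j_{l+1}$ in step $k_l$. Trace the construction backward and erase loops. This shows that $y^j$ uses only the sources of $j$ and of endpoints of chains from $j$.

Marks at distinct indices are independent, and the expected number of links from a given pair $(i,k)$ is at most $D\delta$. The expected number of chains of length $M$ from $j$ is therefore at most
$$\binom{2M-1}{M}(D\delta)^M\le(4D\delta)^M\le2^{-M}.$$

Let DM $i$ play $\bar u^i$ throughout if some $j\in S_i$ has such a chain. This event depends only on the marks and has probability at most $K2^{-M}$. Otherwise let DM $i$ play $\bar u^i$ for $t<h$, and
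$$u^i_t=\gamma^i(t-h,y^{S_i}),\qquad t\ge h.$$
This is causal in $\zeta$, because $y_{[0,t_k]}$ uses only $\zeta_{[0,t_k]}$. It uses at most $K'=K(1+MD)^M$ sources, all in $S_i^{[2M]}$.

By Lemma 1, (7) and (8), the average pay-off is at most $J(\gamma)+C_K\sqrt\delta$. Choose $\delta$ small and fix the randomization. ∎

### B. From Noise to Feedback Strategies

In a dense network a DM can recover a source only approximately. We first make the strategy insensitive to such errors.

**Lemma 3.** Suppose Assumptions 1 hold. For every $K$ and $\varepsilon>0$ there are uniform $M$ and $\lambda$ with the following property. Any noise strategy with a pattern $S$ of size at most $K$ can be replaced, at a loss of at most $\varepsilon$, by a noise strategy $U$ with the same pattern such that, for all paths $z,z'$,
$$|U^i_t(z)-U^i_t(z')|^2\le\lambda^2\sum_{j\in S_i}\sum_{k:\,t_k\le t}|z^j_{t_k}-z'^j_{t_k}|^2,\qquad t_k=kT/M.\tag{9}$$

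*Proof.* Let $U^0$ be the given strategy, $X^0$ its state map, and $h=T/M$. Split $\zeta^j$ into $M+1$ independent pieces: its initial value, and its increment paths on the intervals $[t_{k-1},t_k]$. Their endpoints are $\xi^j_0=\zeta^j_0$ and $\xi^j_k=\zeta^j_{t_k}-\zeta^j_{t_{k-1}}$.

Tile $\mathbb R^n$ by cubes of side $M^{-2}$, with a uniform random translation. Using independent uniform variables, resample each piece from its conditional law given the cube containing its endpoint. Assign a fixed piece to cubes of probability zero. The resulting process $\tilde\zeta$ has the law of $\zeta$, and
$$\sup_t\|\tilde\zeta_t-\zeta_t\|\le(M+1)\sqrt n\,M^{-2}+2\sqrt{nh}\le CM^{-1/2}.$$

Put $g^i_t=U^{0,i}_{t-h}(\tilde\zeta)$ for $t\ge h$, and $g^i_t=\bar u^i$ before. For fixed randomization, $g^i_t$ depends only on the cubes containing the $\xi^j_k$ with $j\in S_i$ and $t_k\le t$. Let $\kappa^i_t$ be the least distance of these points from the cube boundaries. For $\rho>0$ set
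$$U^i_t=\bar u^i+\min\{1,\kappa^i_t/\rho\}\,(g^i_t-\bar u^i).$$
This lies in $\mathbb A^i$ by convexity. As a function of the points $\xi^j_k$, it is $(L/\rho)$-Lipschitz on each product of cubes and equals $\bar u^i$ on their boundaries. It is therefore $(L/\rho)$-Lipschitz everywhere, and (9) holds with $\lambda=2L/\rho$.

The random translation gives
$$\mathbb P(U^i_t\ne g^i_t)\le2nK(M+1)M^2\rho.$$
Apply Lemma 1 with $(y,v)=(X^0,U^0)(\tilde\zeta)$. Choose $M$ large, then $\rho$ small, and fix the randomization. ∎

*Proof of Theorem 1, part (2).* By Lemma 3 we may assume (9), at a loss of $\varepsilon/2$. Take a second grid $s_l=l\eta$ with $\eta=T/M'$. Draw independent sets $e_{jl}$ with laws $p_j$, and write $e(j,s)=e_{jl}$ for $s\in[s_l,s_{l+1})$.

Set $\gamma(t,x)=\bar u$ for $t<\eta$, and define recursively
$$z^j_t(x)=x^j_t-\int_0^tf^{j,e(j,s)}(s,x_s,\gamma(s,x))\,ds,\qquad\gamma(t,x)=U_{t-\eta}(z(x))\quad(t\ge\eta).$$
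On $[0,s_{l+1})$, the law $\gamma^i$ uses only the states and the earlier laws of the members of $e_{jl'}$, for $j\in S_i$ and $l'<l$. The number $n_l$ of states it involves therefore satisfies $n_0=0$ and $n_l\le KM'\Delta(1+n_{l-1})$. All of them lie in $S_i^{[2l]}$.

The closed loop is solved interval by interval, and its trajectory on $[0,s_{l+1})$ does not use the sets $e_{jl}$. Consequently
$$z^j_t(x)-\zeta^j_t=\int_0^t\big(f^j-f^{j,e(j,s)}\big)(s,x_s,u_s)\,ds$$
is a sum of at most $M'$ martingale differences, each bounded by $2L\eta$. Its second moment is at most $4L^2T\eta$. By (9),
$$\mathbb E|u^i_t-U^i_{t-\eta}(\zeta)|^2\le C\lambda^2K(M+1)\,\eta.$$
Apply Lemma 1 with $h=\eta$ and $(y,v)=(X,U)(\zeta)$. Choose $M'$ large and fix the randomization. ∎

## IV. Centralized Versus Decentralized Strategies

### A. Decentralizing a Centralized Strategy

Let $\hat\zeta$ be an independent copy of $\zeta$. Write $\zeta[A]$ for the family that equals $\zeta$ on $A$ and $\hat\zeta$ elsewhere, and put $\zeta[-j]=\zeta[\mathbb Z_N\setminus\{j\}]$. By (A4), each $\zeta[A]$ has the law of $\zeta$.

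For a square integrable function $F$ of $\zeta$ with values in a separable Hilbert space, define
$$\mathrm{Inf}_j(F)=\mathbb E|F(\zeta)-F(\zeta[-j])|^2.$$
Regard a noise strategy $U$ as taking values in $L^2([0,T])$, and define its *sensitivity*
$$\mathcal I(U)=\frac1N\sum_j\mathrm{Inf}_j(U).$$
This is the mean square response of all actions together when one randomly chosen source is resampled.

Each DM will run the centralized strategy on a few true sources, substituting $\hat\zeta$ for the rest. The next lemma is an averaged form of the Efron–Stein inequality [22]. It controls the disagreement between different substitutions.

**Lemma 4.** Let $p$ be a finite probability vector, let the $F_e$ be functions as above with values in one Hilbert space, and let $A\subset A_e$ for each $e$. Then
$$\mathbb E\Big|\sum_ep(e)\big(F_e(\zeta[A])-F_e(\zeta[A_e])\big)\Big|^2\le\sum_{e,e'}p(e)p(e')\sum_{j\in A_e\setminus A}\mathrm{Inf}_j(F_{e'}).$$

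*Proof.* Use the orthogonal Hoeffding decomposition $F=\sum_BF^B$, where $F^B$ depends only on $\zeta^B$ and has mean zero in each of those variables. Then $\mathrm{Inf}_j(F)=2\sum_{B\ni j}\mathbb E|F^B|^2$, and
$$\mathbb E\langle F(\zeta[A]),F'(\zeta[A'])\rangle=\sum_{B:\,B\cap A=B\cap A'}\mathbb E\langle F^B,F'^B\rangle.$$
Put $\Theta_e=A_e\setminus A$ and $R_e=F_e(\zeta[A])-F_e(\zeta[A_e])$. In $\mathbb E\langle R_e,R_{e'}\rangle$, the coefficient of $\mathbb E\langle F^B_e,F^B_{e'}\rangle$ is
$$1-\mathbf 1\{B\cap\Theta_e=\emptyset\}-\mathbf 1\{B\cap\Theta_{e'}=\emptyset\}+\mathbf 1\{B\cap\Theta_e=B\cap\Theta_{e'}\}.$$
It lies in $[0,2]$ and vanishes unless $B$ meets both $\Theta_e$ and $\Theta_{e'}$. Since $2|\langle a,b\rangle|\le|a|^2+|b|^2$,
$$\mathbb E\langle R_e,R_{e'}\rangle\le\frac12\sum_{j\in\Theta_{e'}}\mathrm{Inf}_j(F_e)+\frac12\sum_{j\in\Theta_e}\mathrm{Inf}_j(F_{e'}).$$
Average over $e$ and $e'$. ∎

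**Theorem 2 (Loss from decentralization).** Suppose Assumptions 1 hold. For every noise strategy $U$, with any pattern, and all integers $K\ge2$ and $r\ge1$,
$$V^W(K,r)\le J(U)+C\sqrt{\big(1+\mathcal I(U)\big)\Big(\frac1{\log K}+\frac1r\Big)}.$$

*Proof.* **Step 1: Choice of the pattern.** Let $G^i=(X^i,X^i_T,U^i)$, with the $L^2([0,T])$ norm on the two path components. Put
$$c_{ij}=\mathrm{Inf}_j(G^i),\qquad w_{ij}=\mathbf 1\{i=j\}+c_{ij}+\sum_ep_i(e)\sum_{k\in e}c_{kj},\qquad w_i=\sum_jw_{ij}.$$
By (4), (A4) and Gronwall's inequality, $\sum_ic_{ij}\le C(1+\mathrm{Inf}_j(U))$. With (A1), this gives
$$\bar w:=\frac1N\sum_iw_i\le C(1+\mathcal I(U)).$$

Choose $\log\tau$ uniformly in $[-\frac12\log K,0]$ and $\rho$ uniformly in $\{1,\dots,r\}$. Define
$$I_i=\{j:w_{ij}\ge\tau,\ d(i,j)\le\rho\},\qquad I_e=\bigcup_{k\in e}I_k.$$
Then $i\in I_i$ and $|I_i|\le w_i\sqrt K$.

Suppose $p_i(e)>0$ and $k\in e$. If $j\in I_e\setminus I_k$, then either $w_{kj}<\tau\le w_{lj}$ for some $l\in e$, or $\rho<d(k,j)\le\rho+2$. When $w_{kj}>0$, the first event has, for each $l$, probability at most
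$$\frac{2\log^+(w_{lj}/w_{kj})}{\log K}\le\frac{2w_{lj}}{w_{kj}\log K}.$$
The second has probability at most $2/r$. Hence
$$\mathbb E\sum_{j\in I_e\setminus I_k}w_{kj}\le\frac2{\log K}\sum_{l\in e}w_l+\frac{2w_k}r.$$
By (A1), we can fix $\tau$ and $\rho$ so that
$$\mathcal E:=\frac1N\sum_{i,e}p_i(e)\sum_{k\in e}\sum_{j\in I_e\setminus I_k}w_{kj}\le C\bar w\Big(\frac1{\log K}+\frac1r\Big).\tag{10}$$

**Step 2: The pay-off is nearly preserved.** Put $(y^i,v^i)=(X^i,U^i)(\zeta[I_i])$. Lemma 4 with a single term gives, for $k\in e$,
$$\mathbb E|G^k(\zeta[I_k])-G^k(\zeta[I_e])|^2\le\sum_{j\in I_e\setminus I_k}w_{kj}.\tag{11}$$
The family $(G^k(\zeta[I_e]))_{k\in e}$ has the same law as $(G^k(\zeta))_{k\in e}$. The Lipschitz bounds and the Cauchy–Schwarz inequality therefore give
$$|J[y,v]-J(U)|\le C\sqrt{\mathcal E}.$$

**Step 3: The dynamics are nearly satisfied.** Fix $i$, and let $F_e=f^{i,e}(\cdot,X^e,U^e)$, with values in $L^2([0,T])$. Since $i\in I_i$,
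$$y^i_t=\zeta^i_t+\int_0^t\sum_ep_i(e)F_e(\zeta[I_i])(s)\,ds.$$
We have $\sum_ep_i(e)\mathrm{Inf}_j(F_e)\le L^2w_{ij}$. By Lemma 4, replacing each $F_e(\zeta[I_i])$ by $F_e(\zeta[I_e])$ changes the integrand by a mean square of at most
$$L^2\sum_ep_i(e)\sum_{j\in I_e\setminus I_i}w_{ij}.$$
The further replacement of $F_e(\zeta[I_e])$ by $f^{i,e}(\cdot,y^e,v^e)$ is controlled by (11). Averaging over $i$ gives $\sup_t\|\chi_t-\zeta_t\|\le C\sqrt{\mathcal E}$, with $\chi$ as in Lemma 1.

**Step 4: The strategy.** Let DM $i$ play $v^i$ if $w_i\le\sqrt K$, and $\bar u^i$ otherwise. For fixed $\hat\zeta$, this is a noise strategy of size at most $K$ and range at most $r$. The fraction of DMs using the default is at most
$$\min\{1,\bar w/\sqrt K\}\le C\sqrt{\bar w/\log K}.$$
Apply Lemma 1 with $h=0$, use (10), and fix the randomization $\hat\zeta$. ∎

### B. Bounded Information and Bounded Gain

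**Theorem 3 (Main theorem).** Suppose Assumptions 1 hold, and let $\varepsilon>0$.

**(1)** For every $\Lambda$ there is a uniform $K$ such that
$$\max\{V^x(K,K),V^W(K,K)\}\le V^c(\Lambda)+\varepsilon.$$

**(2)** For every $K$ there is a uniform $\Lambda$ such that
$$V^c(\Lambda)\le\min\{V^x(K,\infty),V^W(K,\infty)\}+\varepsilon.$$

*Proof.* **(1)** Let $\gamma$ have gain $\Lambda$. By (2) and (4), its closed loop is solved pathwise. It therefore defines a noise strategy $U$ with $J(U)=J(\gamma)$. Gronwall's inequality gives
$$\sup_t|U_t(z)-U_t(z')|\le e^{C(1+\Lambda)}\sup_t|z_t-z'_t|.$$
The families $\zeta$ and $\zeta[-j]$ differ in one coordinate, and $\mathbb E\sup_t|\zeta^j_t-\hat\zeta^j_t|^2\le C$. Hence $\mathcal I(U)\le e^{C(1+\Lambda)}$.

By Theorem 2, $V^W(K_1,K_1)\le V^c(\Lambda)+\varepsilon/2$ for a uniform $K_1$. Now apply Theorem 1(2) with error $\varepsilon/2$. The resulting feedback pattern has size at most $K'$ and range at most $RK_1$. Take $K=\max\{K_1,K',RK_1\}$.

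**(2)** By Theorem 1(1), after changing $K$ and $\varepsilon$, it suffices to match a noise strategy $U^0$ whose pattern $S$ has size at most $K$.

Let $A$ be the set of sources observed by at most $m$ DMs. Its complement has at most $NK/m$ elements, so $\sup_t\|\zeta_t-\zeta[A]_t\|\le CK/m$. Apply Lemma 1 with $(y,v)=(X^0,U^0)(\zeta[A])$. It shows that playing $U^0(\zeta[A])$ increases the average pay-off by at most $CK/m$. Choose $m$ large and fix $\hat\zeta$. Every source is now observed by at most $m$ DMs.

Apply Lemma 3 and sum (9) over $i$. At a total loss of at most $\varepsilon$, we obtain a noise strategy with
$$|U_t(z)-U_t(z')|\le\Lambda_0\sup_{s\le t}|z_s-z'_s|,\qquad\Lambda_0=\lambda\sqrt{m(M+1)}.$$
For a continuous path $x$, the equation
$$z_t=x_t-\int_0^tf(s,x_s,U_s(z))\,ds$$
has a unique solution $z(x)$, by Picard iteration. By (4) and Gronwall's inequality,
$$\sup_{s\le t}|z_s(x)-z_s(x')|\le Ce^{C\Lambda_0}\sup_{s\le t}|x_s-x'_s|.$$
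Thus $\gamma(t,x)=U_t(z(x))$ has gain $C\Lambda_0e^{C\Lambda_0}$. Along its closed loop $z(x)=\zeta$, so $J(\gamma)=J(U)$. ∎

**Corollary 1 (Price of decentralization).** Consider any sequence of teams, indexed by $\nu$, satisfying Assumptions 1 with common $\Delta,L,n,T$. Then
$$\begin{aligned}\Pi&:=\lim_{K\to\infty}\limsup_\nu\big(V^x_\nu(K,\infty)-V^*_\nu\big)\\&=\lim_{K\to\infty}\limsup_\nu\big(V^x_\nu(K,K)-V^*_\nu\big)\\&=\lim_{\Lambda\to\infty}\limsup_\nu\big(V^c_\nu(\Lambda)-V^*_\nu\big).\end{aligned}$$
The same identities hold, with the same $\Pi$, when $V^W$ replaces $V^x$.

*Proof.* The outer limits exist by monotonicity. The bounds in Theorem 3 do not depend on $\nu$, and restricting the range can only increase a value. ∎

**Remark 2.** The equality of the first two lines concerns long-range observation. Whatever $K$ arbitrarily placed observations per DM can achieve is achieved within $\varepsilon$ by boundedly many nearby ones.

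## V. Convex and Nonconvex Teams

We now determine whether $\Pi$ vanishes in two cases.

**Corollary 2 (Convex teams).** Suppose Assumptions 1 hold and $J$ is convex on the set of all noise strategies. This holds, for example, if $f$ is independent of $x$ and affine in $u$, and the costs are convex in $(x,u)$. Then, for $K\ge2$ and $r\ge1$,
$$V^W(K,r)-V^*\le C\Big(\frac1{\log K}+\frac1r\Big)^{1/3}.$$
In particular, $\Pi=0$ for every sequence of such teams with common constants.

*Proof.* For $\lambda>0$ put
$$J_\lambda(U)=J(U)+\frac\lambda N\,\mathbb E\int_0^T|U_t-\bar u|^2dt.$$
The strategies form a bounded closed convex subset of $L^2(dt\times d\mathbb P)$, and $J$ is continuous by Lemma 1. So $J_\lambda$ has a minimizer $U$, and $J(U)\le V^*+C\lambda$. Strong convexity gives, for every strategy $U'$,
$$\frac\lambda N\,\mathbb E\int_0^T|U'_t-U_t|^2dt\le J_\lambda(U')-J_\lambda(U).$$
Take $U'=U(\zeta[-j])$ and average over $\hat\zeta^j$. The two quadratic penalties have the same mean. By Lemma 1 with $(y,v)=(X,U)(\zeta[-j])$, the mean of the right side is at most $C/N$. Hence $\mathcal I(U)\le C/\lambda$. Apply Theorem 2 with $\lambda=(1/\log K+1/r)^{1/3}$. ∎

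For a graph, write $\mathcal N_i$ for the closed neighborhood of $i$, and put $\mathcal N(B)=\bigcup_{i\in B}\mathcal N_i$.

**Theorem 4 (A positive price).** Let $0<\kappa\le1$. Consider graphs on $N\to\infty$ vertices with $|\mathcal N_i|\le\Delta$ and $|\mathcal N(B)|\ge(1+\kappa)|B|$ whenever $|B|\le N/2$. There are teams on these graphs, with scalar states and actions, that satisfy Assumptions 1 with common constants and have $\Pi\ge\kappa/512$.

*Proof.* Put $\alpha=\kappa/32$. Choose a prime $q$ with $q^{\kappa/16}>4$ and $1/q\le\alpha/32$. Let $T=2$, $x_0=0$, $f=0$, $\varphi=0$, $p_i(\mathcal N_i)=1$ and $\mathbb A^i=[0,q-1]$. Identify the field $\mathbb F_q$ with $\{0,\dots,q-1\}$.

For each $i$, partition $\mathbb R$ into intervals of equal standard Gaussian measure, one for each affine map $\mathbb F_q^{\mathcal N_i}\to\mathbb F_q$. Let $\psi_i$ be the map attached to the interval containing $x^i/\sqrt t$. Let $\theta_i:\mathbb R\to[0,1]$ be Lipschitz, zero at the interval endpoints, and equal to $1$ outside a bounded set of Gaussian measure at most $\alpha/32$. Let $\omega$ be a Lipschitz probability density on $\mathbb R$ supported in $[1,2]$. Define
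$$\ell^i=\omega(t)\,\theta_i(x^i/\sqrt t)\,\min\big\{1,\,2\operatorname{dist}_\infty(u^{\mathcal N_i},\psi_i^{-1}(0))\big\},$$
where the distance to the empty set is infinite. The Lipschitz constants can be taken to depend only on $\Delta$ and $\kappa$. At each time $t\in[1,2]$, the $\psi_i$ are independent uniform affine maps.

**Centralized value.** Scan the indices in order, starting with $I=\emptyset$. Add $i$ to $I$ if the principal minor of the coefficient matrix on $I\cup\{i\}$ is nonzero. This minor is a nonconstant affine function of the $i$th diagonal coefficient, which is uniform and has not yet been examined. So $i$ is rejected with probability $1/q$.

The equations $\psi_i=0$, $i\in I$, can then be solved simultaneously. Thus $V^*\le1/q\le\alpha/32$.

**Decentralized value.** Fix a range $r$, a noise strategy of that range, and a time $t\in[1,2]$. Round the actions to nearest integers $a_i$. We claim that, for $N$ large in terms of $r,\Delta,\kappa$, the expected number of $i$ with $\psi_i(a)\ne0$ is at least $\alpha N/8$.

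Suppose not. Resample each source independently with probability $s$, obtaining $\psi'$ and $a'$. Put
$$B=\{i:a_i\ne a'_i\},\qquad F=\{i:\psi_i(a)\ne0\text{ or }\psi'_i(a')\ne0\}.$$
Markov's inequality gives $\mathbb P(|F|\le\alpha N)\ge3/4$ for every $s$.

There are at most $q^{N+|B|}$ deterministic pairs $(a,a')$ with a given difference set $B$. For each pair, the events $\{\psi_i(a)=\psi'_i(a')=0\}$ are independent over $i$. Their probabilities are at most $q^{-1}$, and they equal $q^{-2}$ if $i\in\mathcal N(B)$ or $s=1$. A union bound over the pairs and over the sets $B$ and $F$ gives
$$\mathbb P\big(|F|\le\alpha N,\ N/8\le|B|\le N/2\big)\le4^Nq^{2\alpha N-\kappa N/8}=(4q^{-\kappa/16})^N\to0.\tag{12}$$
For $s=1$, the same count gives
$$\mathbb P(|F|\le\alpha N,\ |B|\le N/2)\le(4q^{2\alpha-1/2})^N\to0.$$
Thus $\mathbb E|B|>N/4$ at $s=1$ for large $N$, while $B=\emptyset$ at $s=0$. By continuity, $\mathbb E|B|=N/4$ for some $s$.

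The events $\{i\in B\}$ and $\{j\in B\}$ are independent when $d(i,j)>2r$, so $\operatorname{Var}|B|\le\Delta^{2r}N$. For this $s$ we therefore have $N/8\le|B|\le N/2$ with probability tending to one. This contradicts (12) and proves the claim.

If $\psi_i(a)\ne0$, the minimum in the definition of $\ell^i$ equals $1$. Hence $V^W(K,K)\ge\alpha/8-\alpha/32$ for fixed $K$ and large $N$. Corollary 1 gives $\Pi\ge\alpha/16=\kappa/512$. ∎

## VI. Conclusions and Future Work

Under Assumptions 1, bounded state information, bounded noise information and bounded centralized gain achieve the same pay-offs, to any prescribed accuracy and uniformly in the number of subsystems. Any advantage of centralization that survives every fixed observation budget requires gains that grow with the system. Such an advantage is absent for convex teams and can occur for nonconvex ones.

The following matters are not settled here.

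**(F1)** The bounds relating $K$ and $\Lambda$ involve iterated exponentials. Their sharp order remains to be determined.

**(F2)** Theorem 1(1) uses nondegenerate additive noise. State-dependent, controlled and degenerate diffusion coefficients are not covered.

**(F3)** Theorems 2 and 3 use independence of the sources. Correlated initial states and common noise require further work.

**(F4)** Unbounded drifts and infinite horizons require a replacement for Lemma 2, whose constant grows exponentially in $L^2T$.
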